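# Matrix Eigen-decomposition via Oversampled Doubly Stochastic Riemannian Optimization: Global Convergence at a Near-Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The doubly stochastic eigensolver DSRG-EIGS of Xu, Zhao, Cao and Li (2016) seeks the top $q$ eigenvectors of an $n\times n$ matrix with as little as one sampled matrix-vector product per iteration. Its $O(1/t)$ guarantee assumes a warm start and an eigen-gap $\tau$, and its constant is quadratic in the number of column blocks. We remove the warm start and make the dependence linear. A doubly stochastic warm-up on $O(q)$ columns finds a valid start in $\tilde O(qv/\tau^2)$ products, where $v$ is a matrix variance parameter. The dimension and the failure probability enter only through logarithms. DSRG-EIGS then reduces the squared sine of the largest principal angle at the rate $\tilde O(qv/(\tau^2t))$. Without any gap, the warm-up attains mean eigenvalue error $\tilde O(\sqrt{qv/t})$. All three bounds are optimal up to logarithms among algorithms based on sampled products. The proof compares the nonlinear iteration with an independent Oja iteration that runs backward in time.

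## 1. Introduction

Leading eigenvectors are needed in spectral clustering, dimensionality reduction and kernel approximation, often for matrices too large to scan at every step. Xu et al. (2016) addressed this by sampling twice. Their solver DSRG-EIGS draws one block of the matrix and one of $q_c$ column blocks of the iterate, and moves only those columns. For $q_c=q$, an iteration costs one product with a sampled block and $O(nq)$ further operations.

Their main result (Theorems 4.2–4.3 there) is an $O(1/t)$ bound on the expected squared sine of the largest principal angle. With steps of order $1/(\tau t)$, the recursion behind it gives an error of order
$$q_c^2\,\mathbb E\|A_t\|^2/(\tau^2t),\tag{1}$$
where $A_t$ is the rescaled sampled block. It assumes that some iterate is already within $45^\circ$ of the solution. The authors name this initialization and the eigen-gap as limitations.

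Global guarantees have since been proved for Oja's algorithm (Allen-Zhu & Li, 2017; Huang et al., 2021; Gu et al., 2026). They use the fact that Oja's iterate spans a product of independent matrices applied to the initial point. Column sampling destroys this structure, because the matrix applied at each step depends on the current iterate.

We give a global theory for the doubly stochastic setting. For DSRG-EIGS itself, we allow any start at an angle below $90^\circ$ and replace the numerator of (1) by $q_c\sigma^2\log n$, where $\sigma^2\le\mathbb E\|A_t\|^2$ is the matrix variance. We then show that the same update, run on $O(q)$ columns with randomly oriented coordinates, produces a warm start in a near-optimal number of products. For general noisy samples, this burn-in is smaller by a factor of $q$, up to logarithms, than the number of products in the guarantee of Huang et al. (2021) for Oja's algorithm, although we use each sample only once.

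Section 2 fixes the setting and Section 3 describes the algorithm. Section 4 states the results, Section 5 compares rates, Section 6 reviews related work, and Section 7 concludes. Complete proofs follow in the supplementary material.

## 2. Preliminaries

### 2.1. Matrix Eigen-decomposition

Let $A\in\mathbb R^{n\times n}$ be symmetric and nonzero, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Let $V$ hold its first $q<n$ eigenvectors and $V_\perp$ the others. Then $V$ maximizes $\operatorname{tr}X^\top AX$ over the Stiefel manifold $\mathrm{St}(n,q)$ of orthonormal $n\times q$ matrices. We write $\angle(X,V)$ for the largest principal angle, $\|\cdot\|$ for the spectral norm and $|\cdot|$ for the Euclidean norm. The letters $C,c$ denote large and small absolute constants, which may change between lines.

We access $A$ through i.i.d. samples $A_t$, not necessarily symmetric, such that
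$$\mathbb EA_t=A,\qquad\|A_t\|\le L,\qquad\sigma^2=\max\{\|\mathbb EA_tA_t^\top\|,\|\mathbb EA_t^\top A_t\|\}.$$
Put $v=\max\{\sigma^2,L\|A\|\}$. The block sampling of Xu et al., with any sampling probabilities, is a special case.

When a gap is assumed, $\tau$ is any number with $0<\tau\le\lambda_q-\lambda_{q+1}$. Note that $\tau\le2\|A\|\le2\sigma$, and hence $L/\tau\le2v/\tau^2$.

### 2.2. Doubly Stochastic Riemannian Gradient

Let $X\in\mathrm{St}(n,p)$. Draw a sample $\hat A$ and an independent matrix $U$ with $p$ rows, orthonormal columns and $\mathbb EUU^\top=I/m$. For a step size $\alpha$, set $\eta=m\alpha$, $x=XU$ and $g=(I-XX^\top)\hat Ax$. The Cayley step of Xu et al. is
$$X'=X+(x'-x)U^\top,\qquad x'=\Big(x\big(I-\tfrac{\eta^2}4g^\top g\big)+\eta g\Big)\big(I+\tfrac{\eta^2}4g^\top g\big)^{-1}.\tag2$$
DSRG-EIGS is the case where $p=q$, $m=q_c$, and $U$ selects one of the $q_c$ column blocks uniformly.

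## 3. Oversampled Doubly Stochastic Riemannian Gradient

Our warm-up makes two changes in the use of (2). It carries $p=\min\{n,C_0q\}$ columns. It also takes $U=u$ uniform on the unit sphere of $\mathbb R^p$, so that $m=p$. This amounts to sampling one column in a random basis.

Given an integer $T\ge1$ and $\delta\in(0,1/2]$, put
$$\ell=\log\frac{nT}\delta,\qquad\alpha=\frac{c_0}{\sqrt{pTv\ell}},\qquad\varepsilon_T=\sqrt{\frac{pv\ell^3}T}.\tag3$$
The large integer $C_0$ and the small number $c_0$ are absolute constants fixed in the proofs.

**Algorithm 1 (ODSRG-EIGS).** Start from any $X\in\mathrm{St}(n,q)$.

1. Repeat the following *epoch* $k=\lceil\log_2(4/\delta)\rceil$ times.
   - (a) Append $p-q$ standard Gaussian columns to $X$ and orthonormalize.
   - (b) Draw $t_*$ uniformly from $\{2T,\dots,3T-1\}$. Perform $t_*$ steps (2) with $U=u$ and step size $\alpha$, ending at $X_*$.
   - (c) With fresh draws, form the symmetric part $\hat H$ of $\frac pT\sum_{j=1}^TX_*^\top A_jX_*u_ju_j^\top$. Set $X=X_*O$, where $O$ holds the top $q$ eigenvectors of $\hat H$.
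2. Set $t_0=4kT$ and $X_{t_0}=X$. For $t\ge t_0$, run DSRG-EIGS with $\alpha_t=2/(\tau t)$.

The warm-up uses at most $t_0$ products, one per sample, and $O(nq)$ memory. For $T\ge q$, its remaining work is $O(nq)$ per product on average. When $q_c=q$, the index $t$ bounds the total number of products.

## 4. Theoretical Analysis

### 4.1. Local Convergence

The first theorem concerns DSRG-EIGS without modification.

**Theorem 4.1.** *Let $B\ge1$, $\delta\in(0,1/2]$, $\tan\angle(X_{t_0},V)\le3B$ and $t_0\ge CB^2q_cv\tau^{-2}\log(nt_0/\delta)$. Run DSRG-EIGS from time $t_0$ with $\alpha_t=2/(\tau t)$. There is an event $\Omega$ of probability at least $1-\delta$ such that, for all $t\ge t_0$,*
$$\mathbb E\big[\mathbf 1_\Omega\sin^2\angle(X_t,V)\big]\le C\,\frac{q_c\sigma^2\log n}{\tau^2t}+C\Big(\frac{B^2t_0}t\Big)^2.$$

Its proof rests on two lemmas. Write $\mathbb E_t$ for expectation given the past. Call an adapted sequence of $q$-dimensional subspaces *$m$-regular* if $\mathcal Y_{t+1}=(I+\Xi_t+\Xi_t\Psi_t\Xi_t)\mathcal Y_t$ for random matrices satisfying

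- $\|\Psi_t\|\le2$ and $\|\Xi_t\|\le\alpha_tmL$;
- $\mathbb E_t[\Xi_t]y=\alpha_tAy$ for all $y\in\mathcal Y_t$;
- $\|\mathbb E_t\Xi_t\Xi_t^\top\|,\ \|\mathbb E_t\Xi_t^\top\Xi_t\|\le\alpha_t^2m\sigma^2$.

The span of $V+V_\perp W$ is called the *graph* of $W$. The tangent of its angle with $V$ is $\|W\|$. With $\bar\lambda=(\lambda_q+\lambda_{q+1})/2$, define
$$D_+=\operatorname{diag}(\lambda_i-\bar\lambda)_{i\le q},\qquad D_-=\operatorname{diag}(\bar\lambda-\lambda_i)_{i>q}.$$
Their eigenvalues lie in $[\tau/2,2\|A\|]$, where we take $\tau=0$ if no gap is assumed.

**Lemma 4.2.** *Let $X_t$ follow (2) with $\alpha_tmL\le1/4$. Every $q$-dimensional subspace of $\operatorname{span}X_s$ starts an $m$-regular sequence with $\mathcal Y_t\subseteq\operatorname{span}X_t$ for $t\ge s$.*

**Lemma 4.3.** *In an $m$-regular sequence, let $\mathcal Y_t$ be the graph of $W_t$. Suppose $B\ge1$, $\|W_t\|\le4B$ and $B\alpha_tmL\le c$. Then $\mathcal Y_{t+1}$ is the graph of*
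$$W_{t+1}=e^{-\alpha_tD_-}W_te^{-\alpha_tD_+}+N_t+S_t,\tag4$$
*where $\mathbb E_tN_t=0$, $\|N_t\|\le CB^2\alpha_tmL$ and $\|S_t\|\le CB^3\alpha_t^2m\sigma^2$. Both $\mathbb E_tN_tN_t^\top$ and $\mathbb E_tN_t^\top N_t$ have norm at most $CB^4\alpha_t^2m\sigma^2$.*

### 4.2. Global Convergence

A random start has $B$ polynomial in $n$, so Theorem 4.1 alone gives a long delay. Our main theorem removes it.

**Theorem 4.4.** *Let $T\ge Cqv\ell^3/\tau^2$. For Algorithm 1 with any start, there is an event $\Omega$ of probability at least $1-\delta$ such that, for all $t\ge t_0$,*
$$\mathbb E\big[\mathbf 1_\Omega\sin^2\angle(X_t,V)\big]\le C\,\frac{q_c\sigma^2\log n}{\tau^2t}+C\Big(\frac{t_0}t\Big)^2.$$
*For the least admissible $T$, the burn-in is $t_0=O(qv\tau^{-2}\ell^3\log(1/\delta))$.*

For a given horizon $t$, choosing $\delta=1/t$ gives the unconditional bound $\mathbb E\sin^2\angle(X_t,V)=\tilde O(qv/(\tau^2t))$. For the objective value, no gap is needed.

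**Theorem 4.5.** *For every spectrum, start and $T\ge1$, one epoch with $\delta=1/2$ returns $X$ with*
$$\frac1q\,\mathbb E\Big[\sum_{i\le q}\lambda_i-\operatorname{tr}X^\top AX\Big]\le C\sqrt{\frac{qv\log^3(2nT)}T}.$$

In proving both theorems we may assume $T\ge p\ell L^2/v$, which gives
$$\alpha pL\ell\le c_0.\tag5$$
For Theorem 4.4 the assumption follows from $L^2/v\le v/\|A\|^2\le4v/\tau^2$. If it fails in Theorem 4.5, then $\varepsilon_T\ge\|A\|$ and the claim is trivial.

Three more lemmas are needed. Define the *energy* of a graph by
$$\mathcal E(W)=\max\{\|D_-^{1/2}W\|^2,\|WD_+^{1/2}\|^2\}\ \ge\ \tau\|W\|^2/2.$$

**Lemma 4.6.** *Assume (5). Consider a $p$-regular sequence with the constant step size in (3) and $\|W_0\|\le3$. With probability at least $1-\delta/(20T)$, we have $\mathcal E(W_t)\le C\varepsilon_T$ for all $T\le t\le3T$. If $W_0=0$, this holds for all $0\le t\le3T$.*

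**Lemma 4.7.** *Let $Z\in\mathrm{St}(n,q)$ span a graph of energy at most $\mathcal E$. Let $z\in\operatorname{span}Z$, $w\perp\operatorname{span}Z$ and $x$ be unit vectors.*

1. *$z^\top Az\ge\bar\lambda+\tau/2-2\mathcal E$ and $w^\top Aw\le\bar\lambda-\tau/2+2\mathcal E$.*
2. *If $ZZ^\top x=\gamma z$ with $\gamma\ge0$, then $z^\top Az-x^\top Ax\ge\tau(1-\gamma^2)/4-4\mathcal E$.*
3. *$\operatorname{tr}Z^\top AZ\ge\sum_{i\le q}\lambda_i-2q\mathcal E$.*

The remaining difficulty is that the overlap $V^\top X$ can be far smaller than the noise in a single step, so a Taylor expansion of its logarithm fails. We therefore measure overlap with a moving frame $Z\in\mathrm{St}(n,q)$, whose own noise cancels the harmful terms.

For $K\succ0$ of size $q$, define
$$\Phi(K)=\max_{0<\xi<\lambda_{\min}(K)}\big[\log\det(K-\xi I)+q\log\xi\big],$$
and set $\Phi(K)=-\infty$ for singular $K$. This function is monotone, depends only on the spectrum, and satisfies $\Phi(sK)=\Phi(K)+2q\log s$. With $M=Z^\top X$ and $K=MM^\top$, our potential is $F(Z,X)=\Phi(K)$. It obeys
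$$2q\log(\lambda_{\min}(K)/2)\le F(Z,X)\le0.\tag6$$
For the maximizing $\xi$, put $R=(K-\xi I)^{-1}$. Stationarity gives
$$\xi\operatorname{tr}R=q,\qquad RK=I+\xi R,\qquad\operatorname{tr}RK=2q.\tag7$$

Let $\gamma_i$ be the singular values of $M$, with principal vectors $z_i\in\operatorname{span}Z$ and $x_i\in\operatorname{span}X$, so that $ZZ^\top x_i=\gamma_iz_i$. The weights $r_i=\gamma_i^2/(\gamma_i^2-\xi)$ are at least $1$ and sum to $2q$. Put
$$\mathcal D(Z,X)=\sum_{i\le q}r_i\,(z_i^\top Az_i-x_i^\top Ax_i).$$

Finally, let $\eta=p\alpha$, $\beta=\sqrt{2q/p}$, $\rho=\beta\eta$ and $\theta=\beta/(2q)$, so that $\theta\rho=\alpha$. A *reference step* replaces $Z$, with probability $\theta$, by an orthonormal basis of $(I+\rho\hat A^\top)Z$. Otherwise it leaves $Z$ unchanged. This step is used only in the analysis.

**Lemma 4.8.** *Let $p=C_0q$, $\eta L\le c_0$ and $K\succ0$. Let $X'$ follow from $X$ by (2) with $U=u$, and let $Z'$ follow from $Z$ by a reference step. Then*
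$$\mathbb EF(Z,X')\ge\mathbb EF(Z',X)+2\alpha\mathcal D(Z,X)-C\alpha^2pq\sigma^2.$$

The error term does not depend on how close $K$ is to singular. This is why no power of $n$ appears in Theorem 4.4.

### 4.3. Optimality

**Theorem 4.9.** *Let $n=2q$, $T\ge1$ and $0<\tau\le s$. Suppose an algorithm observes $T$ products $A_jx$, choosing $j$ and $x$ adaptively, and outputs $X\in\mathrm{St}(n,q)$. There is an instance in which $A=\tau VV^\top$, $\sigma^2\le2s^2$ and $L\le Cs\sqrt{\log(20T)}$, such that with probability at least $1/3$,*
$$\sin^2\angle(X,V)\ge\frac1q\|V_\perp^\top X\|_F^2\ge c\min\Big\{1,\frac{qs^2}{\tau^2T}\Big\}.$$

With equal column blocks, $t$ iterations use at most $tq/q_c$ products. The leading term of Theorem 4.4 is therefore optimal up to $\log n$, and its burn-in is optimal up to logarithms. On these instances the objective error is $\tau\|V_\perp^\top X\|_F^2$. Taking $\tau=s\sqrt{q/T}$ with $T\ge q$ shows that Theorem 4.5 is also optimal up to logarithms.

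## 5. Comparison of Rates

The table counts products, takes $q_c=q$, and omits logarithms. Huang et al. assume symmetric samples and an almost sure bound $M_q$ on the Euclidean norm of the top $q$ singular values of $A_t-A$.

| Guarantee | Products per sample | Burn-in | $\sin^2$ after $t$ products |
|---|---|---|---|
| Xu et al. (2016) | $1$ | warm start assumed | $q^2\,\mathbb E\Vert A_t\Vert^2/(\tau^2t)$ |
| Huang et al. (2021) | $q$ | $q^2M_q^2/(\delta^2\tau^2)$ | $qM_q^2/(\tau^2t)$ |
| Theorem 4.4 | $1$ | $qv/\tau^2$ | $q\sigma^2/(\tau^2t)+(t_0/t)^2$ |
| Lower bound | any | $q\sigma^2/\tau^2$ | $q\sigma^2/(\tau^2t)$ |

One can always take $v\le(M_q+\|A\|)^2$. In the noisy regime $M_q\ge\|A\|$, the burn-in thus improves by a factor of order at least $q/\delta^2$.

As an example, split $A$ into $N\times N$ blocks, each of spectral norm $a$, and sample them uniformly. Then $\mathbb E\|A_t\|^2=N^4a^2$, whereas $\sigma^2\le v\le N^3a^2$. Our leading term is smaller than (1) by a factor of order $q_cN/\log n$.

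## 6. Related Work

The update (2) is due to Xu et al. (2016). For Oja's algorithm, Allen-Zhu & Li (2017) proved global and gap-free rates with rank-one samples, and Huang et al. (2021) treated general symmetric samples under a gap. Our local analysis adopts their use of graph coordinates on a good event. Gu et al. (2026) obtained gap-free rates for general samples with $q=1$, assuming only second moments.

Deflation also uses one product per sample. Jambulapati et al. (2024) showed that it is lossless for the objective value of a positive semidefinite matrix, so it offers a sequential route to bounds like Theorem 4.5. Their reduction for angles loses factors depending on $q$ and does not give Theorem 4.4. The analysis of the noisy power method (Hardt & Price, 2014) allows arbitrary noise, but requires its component along $V$ to scale as $n^{-1/2}$.

Several ingredients come from elsewhere. Oversampling is standard in randomized linear algebra (Halko et al., 2011), and keeping Ritz vectors between epochs is thick restarting (Wu & Simon, 2000). De Sa et al. (2015) used determinant potentials for stochastic eigensolvers. The shift in $\Phi$ is inspired by the barrier method of Batson et al. (2012). Running two chains in opposite time directions is Markov duality (Liggett, 1985). To our knowledge, Lemma 4.8 and its application are new.

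## 7. Conclusion

A doubly stochastic eigensolver can converge globally with a near-optimal number of products, while using each sample once and doing $O(nq)$ additional work per product. The constants in our proofs are large, the step sizes require $v$ and $\tau$, and we report no experiments. The polylogarithmic dependence on $n$ relies on oversampling and random directions in the warm-up. Whether it also holds with exactly $q$ columns and fixed column blocks remains open.

## Supplementary Material

We use the matrix Freedman inequality (Tropp, 2011) in the following form. Let $N_j$ be $d_1\times d_2$ martingale differences with $\|N_j\|\le b$. Suppose $\sum_j\mathbb E_jN_jN_j^\top$ and $\sum_j\mathbb E_jN_j^\top N_j$ have norm at most $w$ almost surely. Then, for $y>0$,
$$\Pr\Big(\Big\|\sum_jN_j\Big\|>2\sqrt{wy}+2by\Big)\le(d_1+d_2)e^{-y}.\tag8$$

### A. Local Convergence

**Proof of Lemma 4.2.** Put $J=(I-\eta x^\top\hat Ax-\frac{\eta^2}4g^\top g)^{-1}$. The invertible map $I+\eta\hat AxJx^\top$ fixes the orthogonal complement of $x$ in $\operatorname{span}X$. Modulo that complement, it sends $xJ^{-1}$ to $x(I-\frac{\eta^2}4g^\top g)+\eta g$. It therefore maps $\operatorname{span}X$ onto $\operatorname{span}X'$, and we use it to propagate $\mathcal Y_t$.

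Since $g^\top g=g^\top\hat Ax$, we have $J=I+\eta J(x+\eta g/4)^\top\hat Ax$. So the map equals $I+\Xi+\Xi\Psi\Xi$ with
$$\Xi=\eta\hat Axx^\top,\qquad\Psi=xJ(x+\eta g/4)^\top,\qquad\|\Psi\|\le2.$$
The conditions on $\Xi$ follow from $\mathbb Exx^\top=XX^\top/m$ and the independence of $\hat A$ and $U$. ∎

**Proof of Lemma 4.3.** Drop the index $t$. Put $Y=V+V_\perp W$ and $Q=V_\perp^\top-WV^\top$. Then $QY=0$ and $\|Q\|,\|Y\|\le5B$. Let $\Xi'=\Xi+\Xi\Psi\Xi$. Since $B\|\Xi\|\le c$, the inverses below exist, and
$$W'-W=Q\Xi'Y(I+V^\top\Xi'Y)^{-1}=Q(\Xi+\Xi\Psi'\Xi)Y,$$
$$\Psi'=\Psi-(I+\Psi\Xi)(I+YV^\top\Xi')^{-1}YV^\top(I+\Xi\Psi),\qquad\|\Psi'\|\le CB.$$
The increment factors both as $Q(I+\Xi\Psi')\Xi Y$ and as $Q\Xi(I+\Psi'\Xi)Y$, with the bracketed factors of norm at most $2$. This gives the stated bounds on its centered part $N$.

For its mean, $Q\,\mathbb E_t[\Xi]\,Y=-\alpha(D_-W+WD_+)$. For unit vectors $y,z$, Cauchy–Schwarz gives
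$$|\mathbb E_t\,y^\top\Xi\Psi'\Xi z|\le CB\,\mathbb E_t|\Xi^\top y||\Xi z|\le CB\alpha^2m\sigma^2.$$
Finally, $W-\alpha(D_-W+WD_+)$ differs from $e^{-\alpha D_-}We^{-\alpha D_+}$ by at most $8\alpha^2\|A\|^2\|W\|$ in norm, by Taylor's theorem. ∎

Below, $\tilde W_t$ solves (4) with $N_t$ and $S_t$ set to zero from the first time that $\|W_t\|>4B$. It agrees with $W_t$ up to and including that time. Thus, if $\|\tilde W_t\|\le4B$ throughout an initial interval, then $W_t=\tilde W_t$ on it.

**Proof of Theorem 4.1.** Here $m=q_c$, and $\operatorname{span}X_t$ is $m$-regular by Lemma 4.2. Unroll (4). The terms created at step $j$ are multiplied by deterministic matrices whose norms have product at most $\exp(-\tau\sum_{j<i<t}\alpha_i)\le((j+1)/t)^2$. By (8), with probability at least $1-ne^{-y}$,
$$\|\tilde W_t\|\le3B\Big(\frac{t_0}t\Big)^2+CB^2\bigg(\sqrt{\frac{m\sigma^2y}{\tau^2t}}+\frac{mLy}{\tau t}+\frac{Bm\sigma^2}{\tau^2t}\bigg).\tag9$$

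Take $y=y_t=\log(4nt^2/\delta)$, so that the failure probabilities sum to at most $\delta/2$. The quantity $\kappa_t=B^2mvy_t/(\tau^2t)$ is decreasing, and $\kappa_{t_0}\le c$ by hypothesis. The second term of (9) is then at most $CB\sqrt{\kappa_t}\le B$. Hence $W_t=\tilde W_t$ for all $t$, with probability at least $1-\delta/2$.

At $t_1=\lceil2B^2\rceil t_0\le t_0^2$ we have $\kappa_{t_1}\le\kappa_{t_0}/B^2$, so $\|W_{t_1}\|\le3$ on this event. Conditionally on any history up to $t_1$ with $\|W_{t_1}\|\le3$, repeat the argument from $t_1$ with $B=1$. This gives an event $\Omega$ of probability at least $1-\delta$ on which $W_t$ equals the restarted $\tilde W_t$ for all $t\ge t_1$.

Now integrate the tail bound (9) for the restarted process. Since $mL\log n/\tau$ and $m\sigma^2/\tau^2$ are at most $t_0$, this proves the claim for $t\ge t_1$. For $t<t_1$ it is trivial. ∎

**Proof of Lemma 4.6.** Unroll (4) with $B=1$, and write $\tilde W_t=e^{-t\alpha D_-}W_0e^{-t\alpha D_+}+E_t$. We apply (8) with $y=10\ell$ three times for each $t\le3T$. The total failure probability is at most $\delta/(20T)$.

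First, the exponentials are contractions, so (3) and (5) give
$$\|E_t\|\le C\big(\sqrt{\alpha^2p\sigma^2T\ell}+\alpha pL\ell+\alpha^2p\sigma^2T\big)\le Cc_0,$$
with $C$ independent of $c_0$. For small $c_0$ this is at most $1$, so $W_t=\tilde W_t$.

Next, $\|D_\pm^{1/2}e^{-j\alpha D_\pm}\|^2\le\min\{2\|A\|,\,1/(\alpha(j+1))\}$. Use the second bound for the variances and the terms $S_j$, and the first for the size of the increments. Applying (8) to $D_-^{1/2}E_t$ and $E_tD_+^{1/2}$ gives
$$\mathcal E(E_t)\le C\big(\alpha p\sigma^2\ell^2+\alpha^2p^2L^2\|A\|\ell^2+\alpha^3p^2\sigma^4T\big)\le C\alpha pv\ell^2\le C\varepsilon_T.$$
The term containing $W_0$ has energy at most $\|W_0\|^2/(\alpha(t+1))$. This is at most $C\varepsilon_T$ if $t\ge T$ or $W_0=0$. ∎

**Proof of Lemma 4.7.** Put $G_+=D_+^{1/2}V^\top$ and $G_-=D_-^{1/2}V_\perp^\top$, so that $y^\top(A-\bar\lambda I)y=|G_+y|^2-|G_-y|^2$. We can write $z=(V+V_\perp W)a$ and $w=(V_\perp-VW^\top)b$ with $|a|,|b|\le1$. Hence $|G_-z|^2,|G_+w|^2\le\mathcal E$. Also $|G_+y|^2+|G_-y|^2\ge\tau/2$ for every unit $y$. Part 1 follows.

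For part 2, write $x=\gamma z+sw$ with $s^2=1-\gamma^2$ and a suitable unit $w\perp\operatorname{span}Z$. By Cauchy–Schwarz,
$$|G_+x|^2\le(\gamma^2+s^2/2)(|G_+z|^2+2\mathcal E).$$
So $z^\top Az-x^\top Ax\ge s^2|G_+z|^2/2-3\mathcal E$, and $|G_+z|^2\ge\tau/2-\mathcal E$ finishes the proof.

For part 3,
$$\operatorname{tr}Z^\top(A-\bar\lambda I)Z=\operatorname{tr}D_+-\|G_+(I-ZZ^\top)\|_F^2-\|G_-Z\|_F^2.$$
Both matrices have rank at most $q$ and squared spectral norm at most $\mathcal E$. ∎

### B. Proof of Lemma 4.8

In this section $C$ does not depend on $C_0$ or $c_0$. Thus $\beta=\sqrt{2/C_0}$ and $c_0$ can be taken as small as needed. In particular, $p\ge16q$.

For vectors or matrices with $q$ rows, write $\langle a,b\rangle=\operatorname{tr}a^\top Rb$, with norm $\|\cdot\|_R$. By (7), $\|M\|_R^2=2q$. Define
$$H=Z^\top(I-XX^\top)\hat AX,\qquad H'=MX^\top\hat AX,$$
$$h=\frac{\eta\|H\|_R}{\sqrt p},\qquad h'=\frac{\eta\|H'\|_R}{\sqrt p},\qquad\mu=\alpha\langle M,H\rangle,\qquad\mu'=\alpha\langle M,H'\rangle.$$
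The assumptions on $\hat A$ give
$$h'\le1,\qquad|\mu'|\le\beta,\qquad\mathbb Eh'^2\le2\alpha^2pq\sigma^2,\qquad\mathbb E\mu'=\alpha\sum_ir_ix_i^\top Ax_i.\tag{10}$$
In contrast, $h$ and $\mu$ can be arbitrarily large when $K$ is nearly singular.

**Step 1: deleting a random direction costs little.** Let $b=Mu$ and $\Lambda=\Phi(K)-\Phi(K-bb^\top)\ge0$. We claim that $\mathbb E\Lambda^2\le C$.

For $0<s\le1/2$, let $Q_s=M^\top(K-(1-s)\xi I)^{-1}M$. The matrix being inverted dominates both $K-\xi I$ and $sK$. Hence $\operatorname{tr}Q_s\le2q$ and $\|Q_s\|\le1/s$. If $u^\top Q_su\le1/2$, using the shift $(1-s)\xi$ in $\Phi(K-bb^\top)$ gives
$$\Lambda\le\log2-q\log(1-s)\le1+2qs.$$
Write $u=\zeta/|\zeta|$ with $\zeta$ standard Gaussian. Jensen's inequality in $|\zeta|^2$ gives
$$\mathbb Ee^{sp\,u^\top Q_su/4}\le\mathbb Ee^{s\zeta^\top Q_s\zeta/4}=\det(I-sQ_s/2)^{-1/2}\le e^{sq}.$$
So $\Pr(u^\top Q_su>1/2)\le e^{sq-sp/8}\le e^{-sq}$. That is, $\Pr(\Lambda>1+y)\le e^{-y/2}$ for $0<y\le q$.

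For larger $y$, note that $\chi=b^\top K^{-1}b$ has the law $\mathrm{Beta}(q/2,(p-q)/2)$, and $K-bb^\top\succeq(1-\chi)K$. Therefore
$$\mathbb Ee^\Lambda\le\mathbb E(1-\chi)^{-2q}=\prod_{j=1}^{2q}\frac{p-2j}{p-q-2j}\le e^{q/2}.$$
Thus $\Pr(\Lambda>y)\le e^{-y/2}$ for $y\ge q$, which proves the claim.

**Step 2: a pointwise bound for the algorithm.** Put $\omega=\eta^2|g|^2/(4+\eta^2|g|^2)\le c_0^2$ and $a_0=\eta Hu$. By (2), $Z^\top x'=b+a$, where $a=(1-\omega)a_0-2\omega b$. The new overlap matrix is $K'=K-bb^\top+(b+a)(b+a)^\top$. The rank-two determinant formula gives
$$\frac{\det(K'-\xi I)}{\det(K-\xi I)}=1+\|a\|_R^2+2\langle a,b\rangle-\|a\|_R^2\|b\|_R^2+\langle a,b\rangle^2.\tag{11}$$
Let $\Delta=\Phi(K')-\Phi(K)$, $f(a)=a/(1+\|a\|_R^2)$ and $w=\|a\|_R\|b\|_R/\sqrt{1+\|a\|_R^2}$. Let $\iota$ be the indicator of $\|b\|_R\le1/5$. We claim that
$$\Delta\ge\iota\log(1+\|a\|_R^2)+2\langle f(a),b\rangle-25(1+\Lambda)w^2.\tag{12}$$

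Suppose first that $w\le1/5$. Then (11) equals $(1+\|a\|_R^2)(1+y)$, where $y\ge2\langle f(a),b\rangle-w^2$ and $|y|\le2.2w<1/2$. The matrix $K'-\xi I$ has at least $q-1$ positive eigenvalues and a positive determinant, so it is positive definite. Hence $\xi$ is admissible in $\Phi(K')$, and $\log(1+y)\ge y-y^2$ gives (12).

If $w>1/5$, then $\iota=0$ and $2\langle f(a),b\rangle\le2w\le10w^2$. The right side of (12) is then at most $-\Lambda$, and $\Delta\ge-\Lambda$ by monotonicity.

We now replace $a$ by $a_0$. Put $a_*=\min\{\|a_0\|_R,1\}$. Then
$$\log(1+\|a_0\|_R^2)\le8\log(1+\|a\|_R^2)+32\omega^2\|b\|_R^2,$$
$$w\le(a_*+2\omega\|b\|_R)\|b\|_R,\qquad\|f(a)-f(a_0)\|_R\le2\omega\|b\|_R+\omega a_*.$$
The last bound holds because $f$ is $1$-Lipschitz and $\|\frac d{ds}f(sa_0)\|_R\le a_*$ for $s\in[1/2,1]$. Substituting in (12),
$$\Delta\ge\frac\iota8\log(1+\|a_0\|_R^2)+2\langle f(a_0),b\rangle-a_*^2\big(c_0^2+50(1+\Lambda)\|b\|_R^2\big)-C\omega\|b\|_R^2\big(1+(1+\Lambda)\|b\|_R^2\big).\tag{13}$$

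**Step 3: averaging.** Fix $\hat A$ and average over $u$. We have $\mathbb E_u\|a_0\|_R^2=h^2$, $\mathbb E_u\|b\|_R^2=\beta^2$ and $\mathbb E_u\langle a_0,b\rangle=\mu$. For $Q\succeq0$, diagonalization and Minkowski's inequality give
$$\mathbb E(u^\top Qu)^j\le(2j-1)!!\,(\operatorname{tr}Q/p)^j.$$
We treat the four terms of (13) in order.

- By the Paley–Zygmund inequality, $\|a_0\|_R^2\ge h^2/2$ with probability at least $1/12$. Also $\Pr(\iota=0)\le25\beta^2\le1/24$. The first term therefore has mean at least $\log(1+h^2)/384$.
- If $h\le1$, the bound $\|f(a_0)-a_0\|_R\le\|a_0\|_R^2/2$ shows that the second term has mean at least $2\mu-\sqrt3\beta h^2$. If $h>1$, its mean is at least $-\beta$, since $\|f\|_R\le1/2$.
- By Hölder's inequality with exponents $4,2,4$ and Step 1, the third term has mean at least $-C(c_0^2+\beta^2)\min\{h^2,1\}$.
- For the fourth term, average over $\hat A$ first. Neither $b$ nor $\Lambda$ depends on $\hat A$, and $\mathbb E[\omega\mid u]\le\eta^2\sigma^2/4$. Its full mean is therefore at least $-C\eta^2\sigma^2\beta^2=-2C\alpha^2pq\sigma^2$.

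Since $\min\{h^2,1\}\le2\log(1+h^2)$, for small $\beta$ and $c_0$ we obtain
$$\mathbb EF(Z,X')-F(Z,X)\ge\mathbb E\Big[2\mu\mathbf 1_{h\le1}+\frac{\log(1+h^2)}{500}\Big]-C\alpha^2pq\sigma^2.\tag{14}$$

**Step 4: the reference step.** Suppose the frame moves, and put $\tilde Z=(I+\rho\hat A^\top)Z$. Let $S=\tilde Z^\top\tilde Z$ and $\tilde M=\tilde Z^\top X=M+\rho(H+H')$. Then
$$F(Z',X)=\max_{\xi'}\big[\log\det(\tilde M\tilde M^\top-\xi'S)+q\log\xi'\big]-\log\det S,$$
where $\xi'>0$ ranges over shifts that keep the matrix positive definite.

For $P\succ0$, the AM–GM inequality gives $\log\det P\le q\log(\operatorname{tr}(RP)/q)-\log\det R$. Apply this and maximize over $\xi'$. Since $F(Z,X)=q\log\xi-\log\det R$, we get
$$F(Z',X)-F(Z,X)\le2q\log\frac{\|\tilde M\|_R^2}{2q}-q\log\frac{\xi\operatorname{tr}RS}q-\log\det S.\tag{15}$$

Let $G=Z^\top\hat AZ$, so that $S\succeq I+\rho(G+G^\top)$. By (7) and $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, the last two terms of (15) sum to at most
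$$-2\rho\operatorname{tr}(RKG)+4\rho^2\|G\|_F^2+4\rho^2q\Big(\frac{\operatorname{tr}RG}{\operatorname{tr}R}\Big)^2.$$
The ratio is a convex combination of the numbers $z_i^\top\hat Az_i$. Hence this expression has mean at most $-2\rho\sum_ir_iz_i^\top Az_i+8\rho^2q\sigma^2$.

The first term of (15), multiplied by the probability $\theta$ of moving, is $\beta\log(\|\tilde M\|_R^2/(2q))$. Note that $\rho/\sqrt{2q}=\eta/\sqrt p$. Expanding the square bounds this term by $2\mu+2\mu'+\beta(h+h')^2$. The triangle inequality bounds it by $2\beta\log(1+h+h')$. Use the first bound when $h\le1$ and the second when $h>1$. By (10), in both cases the term is at most
$$2\mu\mathbf 1_{h\le1}+2\mu'+C\beta\log(1+h^2)+2h'^2.$$
Using (10), $\theta\rho=\alpha$ and $\theta\rho^2\le\alpha^2p$, we conclude that
$$\mathbb EF(Z',X)-F(Z,X)\le\mathbb E\big[2\mu\mathbf 1_{h\le1}+C\beta\log(1+h^2)\big]-2\alpha\mathcal D(Z,X)+C\alpha^2pq\sigma^2.$$
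Choose $C_0$ so that $C\beta\le1/500$ and compare with (14). ∎

### C. Global Convergence

Fix the input of an epoch. The summands $pX_*^\top A_jX_*u_ju_j^\top$ in step (c) have mean $X_*^\top AX_*$, norm at most $pL$, and both second moments of norm at most $p\sigma^2$. By (8) and (5), with probability at least $1-\delta/(20T)$,
$$\|\hat H-X_*^\top AX_*\|\le C\varepsilon_T.\tag{16}$$
If $p=n$, then $\operatorname{span}X_*$ contains $V$, and only the parts of the proofs that use (16) are needed. So assume $p=C_0q$.

**The duality estimate.** Let $X_0,\dots,X_{3T}$ be the iterates of step (b), continued past $t_*$. Independently, run reference steps $Z_0=V,Z_1,\dots,Z_{3T}$. Their spans are $p$-regular with $\Psi_t=0$. By Lemma 4.6, there is an event $\mathcal G$ of probability at least $1-\delta/(20T)$ on which all of them have energy at most $\bar{\mathcal E}=C\varepsilon_T$.

Put $\phi_t=\mathbb EF(Z_{3T-t},X_t)\le0$. Let $\Gamma$ hold the Gaussian columns of step (a), and write $Z=Z_{3T}$. Since $X_0X_0^\top\succeq\Gamma\Gamma^\top/\|\Gamma\|_F^2$,
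$$\lambda_{\min}(Z^\top X_0X_0^\top Z)^{-1}\le\|\Gamma\|_F^2\,\operatorname{tr}\big[(Z^\top\Gamma\Gamma^\top Z)^{-1}\big].$$
The first factor has mean at most $n^2$. By independence, the second is the trace of an inverse Wishart matrix, with mean $q/(p-2q-1)\le1$. Take logarithms and apply Jensen's inequality to each factor. By (6), $\phi_0\ge-2q\log(2n^2)$.

Now apply Lemma 4.8 conditionally on the pair $(Z_{3T-1-t},X_t)$, and write $\mathcal D_t$ for its value of $\mathcal D$. Since the two chains are independent,
$$\phi_{t+1}\ge\phi_t+2\alpha\,\mathbb E\mathcal D_t-C\alpha^2pq\sigma^2.$$
The hypothesis $K\succ0$ holds almost surely. Indeed, $\phi_t$ is finite by induction, and a reference step stays put with positive probability. Summing gives $\sum_{t<3T}\mathbb E\mathcal D_t\le CqT\varepsilon_T$.

For the principal vectors of this pair, put $d_{t,i}=z_i^\top Az_i-x_i^\top Ax_i+4\bar{\mathcal E}$. We have $|\mathcal D_t|\le4q\|A\|$ and $\|A\|\Pr(\mathcal G^c)\le\varepsilon_T$. Together with Lemma 4.7, this yields
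$$\frac1T\sum_{t<3T}\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_ir_id_{t,i}\Big]\le Cq\varepsilon_T,\qquad d_{t,i}\ge\frac\tau4(1-\gamma_i^2)\ge0\ \text{ on }\mathcal G.\tag{17}$$

**Proof of Theorem 4.5.** The $x_i$ are orthonormal vectors in $\operatorname{span}X_t$. On $\mathcal G$, Ky Fan's principle and part 3 of Lemma 4.7 give
$$\sum_{i\le q}\big(\lambda_i-\lambda_i(X_t^\top AX_t)\big)\le\sum_id_{t,i}\le\sum_ir_id_{t,i}.$$
Average over $t=t_*$ and use (17). Under (16), step (c) loses at most a further $Cq\varepsilon_T$. The exceptional events contribute at most $q\|A\|/T\le q\varepsilon_T$. ∎

**Proof of Theorem 4.4.** The hypothesis makes $\varepsilon_T/\tau$ as small a constant as we wish. Call a subspace *good* if it contains a graph with $\|W\|\le3$. If $\sigma_{\min}(V^\top X)^2\ge1/10$, then $\operatorname{span}X$ is good, as the columns of $X(V^\top X)^+$ show.

*Reaching a good subspace.* If $\min_i\gamma_i\le1/2$, then $\xi\le1/4$, and (7) gives
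$$\sum_ir_i(1-\gamma_i^2)=2q-\operatorname{tr}K-2q\xi\ge q/2.$$
By (17), some deterministic $t_1<T$ therefore satisfies $\Pr(\mathcal G,\ \min_i\gamma_i\le1/2)\le C\varepsilon_T/\tau\le1/8$.

On $\mathcal G$, each reference frame has $\|W\|^2\le2\bar{\mathcal E}/\tau\le1/400$. If also $\min_i\gamma_i>1/2$, then
$$\sigma_{\min}(V^\top X_{t_1})\ge\tfrac12\sqrt{1-1/400}-\tfrac1{20}>1/\sqrt{10}.$$
Thus $\operatorname{span}X_{t_1}$ is good with probability at least $3/4$. If the input of the epoch is good, we take $t_1=0$ instead, and this probability is $1$.

*Extracting $q$ columns.* Suppose $\operatorname{span}X_{t_1}$ is good. Apply Lemmas 4.2 and 4.6 from time $t_1$, noting that $T\le t_*-t_1\le3T$. Except with probability $\delta/10$, (16) holds and $\operatorname{span}X_*$ contains a graph $\mathcal Y$ of energy at most $C\varepsilon_T$. In particular, $\tan\angle(\mathcal Y,V)\le1/2$.

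Identify $\operatorname{span}X_*$ with $\mathbb R^p$. By part 1 of Lemma 4.7, $H_0=\hat H-\bar\lambda I$ is positive definite on $\mathcal Y$ and negative definite on its orthogonal complement. So $H_0$ has exactly $q$ positive eigenvalues, and $H_0O=O\Theta$ with $\Theta\succ0$.

We use the classical reflection argument (cf. Davis & Kahan, 1970). Let $\Pi$ project onto $\mathcal Y$ and put $J=2\Pi-I$. Then $JH_0+H_0J\succ0$, so $(O^\top JO)\Theta+\Theta(O^\top JO)\succ0$. Testing on eigenvectors of $O^\top JO$ shows that $O^\top JO\succ0$, that is, $O^\top\Pi O\succ I/2$. The output is thus within $\pi/4$ of $\mathcal Y$, and within $\pi/4+\arctan\frac12=\arctan3$ of $V$. It is therefore good.

*Combining the epochs.* An epoch has a good output with probability at least $1/2$ from any input, and at least $1-\delta/10$ from a good input. The probability $\pi_j$ of a bad output after $j$ epochs satisfies $\pi_{j+1}\le\pi_j/2+\delta/10$. Hence $\pi_k\le2^{-k}+\delta/5\le\delta/2$. Since $q_c\le q$ and $t_0=4kT$, Theorem 4.1 applies with $B=1$ and failure probability $\delta/2$. ∎

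### D. Proof of Theorem 4.9

*A packing.* A $q\times q$ matrix with independent $N(0,1/(16q))$ entries has expected spectral norm at most $1/2$. It therefore lies in the spectral unit ball with probability at least $1/2$. By Anderson's inequality and the Chernoff bound, it lies in any given Frobenius ball of radius $\sqrt q/256$ with probability at most
$$\Pr(\chi^2_{q^2}\le q^2/4096)\le(e/4096)^{q^2/2}\le32^{-q^2}.$$
So a maximal $\sqrt q/256$-separated subset of the spectral unit ball has at least $16^{q^2}$ elements. Scale it by $r$, where $r^2=\min\{1,qs^2/(\tau^2T)\}$, and call the result $\mathcal W$.

Let $P_W$ project onto the column span of $\binom IW$. For distinct $W,W'\in\mathcal W$ we have $\|P_W-P_0\|\le r$ and
$$\|P_W-P_{W'}\|_F=\sqrt2\,\big\|(I+WW^\top)^{-1/2}(W-W')(I+W'^\top W')^{-1/2}\big\|_F\ge cr\sqrt q.$$

*Gaussian samples.* First take $A_j=\tau P_W+sG_j/\sqrt n$, where $G_j$ has independent standard Gaussian entries. We may assume that the queries to each sample are orthonormal, since components along earlier queries reveal nothing new. Given the past, the answer to a query $x$ then has the law $N(\tau P_Wx,\,s^2I/n)$.

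By the chain rule, the Kullback–Leibler divergence of the transcript from its law at $W=0$ is at most $Tn\tau^2r^2/(2s^2)\le q^2$. By Fano's inequality, any estimate of a uniform $W\in\mathcal W$ is wrong with probability at least
$$1-\frac{q^2+\log2}{q^2\log16}>0.389.$$

*Bounded samples.* Replace $G_j$ by zero whenever $\|G_j\|>2\sqrt n+\sqrt{2\log(20T)}$. By symmetry the mean remains $\tau P_W$. Also $\sigma^2\le\tau^2+s^2$, and $L$ is as stated. By Gaussian concentration, the transcript changes with probability at most $1/20$. The error probability thus remains above $1/3$.

Estimate $W$ by the projector $P_W$ nearest to $XX^\top$. For some $W\in\mathcal W$, with probability at least $1/3$ this estimate is wrong, and then
$$2\|V_\perp^\top X\|_F^2=\|XX^\top-P_W\|_F^2\ge cqr^2.\qquad∎$$
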